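\documentclass[journal,final,twocolumn,10pt,twoside]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\huge Causal Scheduling under Two-sided Delay Constraints:\\ Bandwidth Thresholds for Non-preemptive Packets with Ordered Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packets with finite lifetimes must be delivered neither too late nor too early. Minimum-energy scheduling under such two-sided constraints has been solved for a single link whose scheduler knows all arrivals in advance. We determine how much bandwidth replaces this knowledge: by what factor must the bandwidth grow so that a deterministic causal scheduler meets every constraint with no more energy than the offline optimum? We assume that deadlines are ordered as the arrivals are, and that a transmission's duration is fixed when it starts. Costs need not be convex and may depend on the packet and the link; our matching lower bounds use this dependence. On a single first-in, first-out (FIFO) link the factor is exactly $4$, however narrow the delivery windows are. On a FIFO chain of $H$ non-interfering links, with individual packet lifetimes at the relays and unrestricted windows, it is $\Theta(H)$, and $(1+o(1))H$ under a common deadline. With one-sided constraints it is at most $4$ for every $H$. In the worst case over networks with route choice, interference and multiple destinations, we obtain the exact factor as a function of the relative window width $\delta$. It equals $4$ for $\delta\ge 2/3$ and is $1/\delta+2+o(1)$ as $\delta\to0$. Below each of our lower bounds, no causal scheduler stays within any constant multiple of the optimal energy for all costs.
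\end{abstract}

\section{Introduction}
\label{sec:intro}

Sending a packet more slowly saves energy, and delay constraints limit how far this can be taken. The optimal offline schedule is known for a common deadline \cite{uysal} and for individual deadlines \cite{chen,zafer}, and multi-hop links are studied in \cite{multihop}. Gursoy and Mitra \cite{gm} observed that a packet which can expire at its destination must also not be sent too early. They introduced \emph{two-sided} delay constraints and solved the offline problem for one first-in, first-out (FIFO) link with a convex cost. Their scheduler knows every arrival and every constraint in advance. They named robustness to imperfect knowledge as their main open direction, followed by non-FIFO service, non-convex costs, multiple hops and multiple transmitters.

In this paper we ask what the advance knowledge is worth. Energy is the wrong unit for the answer: with the Shannon cost and an unknown number of packets, the ratio of causal to offline energy is already unbounded for one link and one deadline \cite{dv}. We therefore measure it in bandwidth, in the spirit of resource augmentation \cite{kp}. The \emph{price of causality} is the smallest bandwidth factor with which a deterministic causal scheduler meets all constraints and spends at most the offline energy. As in \cite{gm}, a transmission is uninterrupted and has one duration, which a causal scheduler must fix when the transmission starts. We assume that deadlines are ordered as the arrivals are, since otherwise no causal scheduler can guarantee feasibility.

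With deadlines alone, a causal scheduler can protect itself against future arrivals by finishing early. Freshness constraints remove this option. On one link the loss turns out to be harmless. In a relay chain where packets also expire at the relays, as in the security-critical scenario of \cite{gm}, a long upstream transmission fixes a delivery time far in advance. Every link can carry one such commitment, and we show that the price then grows linearly with the number of hops.

Online energy minimization with worst-case guarantees has mostly been studied with one-sided deadlines and rates that can change at any instant \cite{yds,bkp}. The closest work on whole packets is \cite{dv}, which obtains a competitive ratio of $1+\log M$ for one link, a common deadline and a known number $M$ of identical packets. Recent multi-hop scheduling results \cite{tg,jm} concern one-sided deadlines and objectives other than energy. We know of no earlier competitive guarantee for energy under two-sided constraints.

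Several of our tools are classical. Serving arrivals in batches with an offline solver goes back to \cite{sww}; see also \cite{jrs} for an online switch scheduler built on an offline one with extra capacity. Time compression of sub-schedules with ordered deadlines is used offline in \cite{bln}. The recursion in Lemma~\ref{lem:rec} is a variant of the one for doubling strategies \cite{ck}, and the description of time lags by longest paths is standard \cite{bmr}.

Our contributions are listed below. They assume ordered deadlines and fixed durations. Costs may be non-convex and, unless stated otherwise, may depend on the packet and the link. The parameter $\delta$ is a lower bound on the width of each delivery window, relative to the time from arrival to deadline.
\begin{enumerate}
\item On one FIFO link, the price is exactly $4$ for every $\delta$. For the identical convex costs of \cite{gm} it lies between $3.05$ and $4$, and our scheduler need not know the cost function.
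\item On a FIFO chain of $H$ non-interfering links with individual relay lifetimes, the price for $\delta\le1/16$ is
\[
\Theta\Big(\min\Big\{H,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big\}\Big).
\]
Under a common deadline, the leading constant is $1$. The price is bounded if either the freshness constraints or the relay lifetimes are absent.
\item For the worst case over networks with route choice, interference, multiple destinations and arbitrary service order, we give the price in closed form for every $\delta>0$. We do the same when all packets have one window relative to their arrival.
\end{enumerate}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:link}, \ref{sec:chain} and~\ref{sec:net} treat links, chains and networks. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{System Model}
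\label{sec:model}

Packets $1,\dots,M$ arrive at times $t_1\le\dots\le t_M$. A \emph{transmission} carries one packet over one link during one interval of positive length.

\noindent\textbf{The Cost:} Transmission $v$ costs $w_v(\tau)$ if it lasts for time $\tau$. We assume that $w_v$ is continuous, non-negative and non-increasing, and that it tends to infinity as $\tau\to0$. Costs add up. With \emph{bandwidth factor} $c\ge1$, the cost becomes $w_v(c\tau)$. This is the effect of multiplying the bandwidth of a Gaussian link by $c$, since the energy of a packet depends on bandwidth and duration only through their product.

\noindent\textbf{Delay Constraints:} Packet $i$ must be delivered at a time in $[a_i,b_i]$, where $t_i\le a_i\le b_i$ and $t_i<b_i$. Its transmission may start before $a_i$. In the notation of \cite{gm}, $b_i=t_i+T_{\mathrm{pre},i}$ and $a_i=\max\{t_i,t_R-T_{\mathrm{post},i}\}$. An instance has \emph{width} $\delta\in[0,1]$ if
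\begin{equation}
b_i-a_i\ge\delta(b_i-t_i)\quad\text{for all }i.
\label{eq:width}
\end{equation}
Thus $\delta=1$ is the one-sided problem, and $\delta=0$ is no restriction. Deadlines are always \emph{ordered}: $b_1\le\dots\le b_M$. This covers both a common deadline and a common delay bound. We consider only feasible instances, and write $\OPT$ for the minimum offline cost with factor $1$.

\noindent\textbf{Causality:} A causal scheduler is deterministic, learns all data of packet $i$ at time $t_i$, and does not know $M$. If two instances agree up to time $x$, the transmissions started by time $x$ agree, \emph{including their end times}.

The order assumption cannot simply be dropped. Once a first transmission has started, a second packet could arrive with its whole window inside that transmission. This instance is feasible offline, but the causal scheduler fails on it.

\begin{definition}[Price of causality]
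A causal scheduler is \emph{$(c,R)$-competitive} on a class of instances if it always meets all constraints, and its cost with factor $c$ is at most $R\cdot\OPT$. A factor $c$ is \emph{sufficient} if some scheduler is $(c,1)$-competitive. It is \emph{insufficient} if no scheduler is $(c,R)$-competitive for any finite $R$. The \emph{price of causality} is the infimum of the sufficient factors.
\end{definition}

A \emph{power cost} with exponent $\beta>0$ has the form $w_v(\tau)=g_v\tau^{-\beta}$. For such costs, being $(c,R)$-competitive is the same as having the ordinary competitive ratio $Rc^\beta$, without extra bandwidth.

\section{Causal Scheduling on a Single Link}
\label{sec:link}

We begin with one FIFO link. No schedule can start packet $i$ before $r_i=\max\{t_i,a_1,\dots,a_{i-1}\}$. Algorithm~\ref{alg:link} plans each batch as if it could still start at that earliest time, and then runs the plan four times faster.

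\begin{algorithm}[t]
\caption{Causal scheduling on one link.}
\label{alg:link}
\begin{algorithmic}[1]
\STATE Round $k$ begins at the first time $x_k$ at which the earlier rounds have ended and a packet is waiting. Its batch consists of all waiting packets.
\STATE Let $s_k=r_i$ for the first packet $i$ of the batch. Find a minimum-cost schedule for the batch alone that starts no earlier than $s_k$. Call its durations $p_i$.
\STATE Send each packet $i$ with duration $p_i/4$, ending at $C_i=\max\{a_i,C_{i-1}+p_i/4\}$. For the first packet of the batch, replace $C_{i-1}$ by $x_k$.
\end{algorithmic}
\end{algorithm}

The following lemma serves for two of our lower bounds.

\begin{lemma}
\label{lem:rec}
Let $c\ge1$ and $0<\kappa\le1$, and suppose $c\sigma(1-\sigma)<1$ for all $\sigma\in[0,\kappa]$. Then there are $\epsilon\in(0,1)$ and $N_0$ such that no positive sequence $\sigma_1,\dots,\sigma_{N_0}$ satisfies
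\begin{equation}
(1-\epsilon)\sigma_{k+1}\le\min\{\kappa,\,1-1/(c\sigma_k)\}.
\label{eq:rec}
\end{equation}
\end{lemma}
\begin{proof}
The function $\sigma-1+1/(c\sigma)$ is positive on $(0,\kappa]$ and tends to infinity at $0$. It is therefore at least some $\gamma>0$ on $(0,\kappa']$, for some $\kappa'>\kappa$. For small $\epsilon$ and $k\ge2$ we get $\sigma_k\le\kappa'$ and $\sigma_{k+1}\le(\sigma_k-\gamma)/(1-\epsilon)\le\sigma_k-\gamma/2$.
\end{proof}

\begin{theorem}
\label{th:link}
Consider one FIFO link with ordered deadlines, packet-dependent costs and any width $\delta\in[0,1]$. The factor $4$ is sufficient, and every smaller factor is insufficient. For power costs with exponent $\beta$, the optimal competitive ratio is exactly $4^\beta$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} The offline optimum, restricted to a batch, is a candidate in Line~2. Hence $\sum_i w_i(p_i)\le\OPT$, and only the deadlines need checking. We maintain the invariant
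\begin{equation}
d-x_k\ge(d-s_k)/2
\label{eq:inv1}
\end{equation}
for every $d$ at least the first deadline of batch $k$. It holds whenever the round begins at the arrival of its first packet, since then $x_k\le s_k$.

The planned durations of the batch up to packet $i$ sum to at most $b_i-s_k$. Those of packets $j+1,\dots,i$ sum to at most $b_i-a_j$. So for $d\ge b_i$, with $j\le i$ ranging over the batch,
\begin{align*}
d-C_i&\ge\min\Big\{d-x_k-\frac{d-s_k}{4},\ \min_j\frac34(d-a_j)\Big\}\\
&\ge\frac12\min\{d-x_k,\ \min_j(d-a_j)\}\ge0 .
\end{align*}
Taking $d=b_i$ shows that the deadline is met. Now let $i$ be the last packet of the batch. Since $s_{k+1}\ge x_k$ and $s_{k+1}\ge a_j$, the same bound gives \eqref{eq:inv1} for round $k+1$ when $x_{k+1}=C_i$.

\emph{Necessity.} Suppose a scheduler has competitive ratio $R<c^\beta$, where $1\le c<4$. Take $\epsilon$ from Lemma~\ref{lem:rec} with $\kappa=1$. Packet $k$ arrives at $-y_k$, has window $[-y_k,0]$ and has cost $G_k(y_k/\tau)^\beta$. Let $y_1=1$, and let $I_k$ consist of the first $k$ packets. If the scheduler starts packet $k$ at $-u_k$ on $I_k$, set $y_{k+1}=(1-\epsilon)u_k$.

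On $I_k$, an offline scheduler can give $[-y_j,-y_{j+1}]$ to each packet $j<k$ and $[-y_k,0]$ to packet $k$. Choose $G_k$ so large that $R\cdot\OPT(I_k)<c^\beta G_k$. The causal scheduler must then give packet $k$ a duration of at least $y_k/c$. It commits to this before packet $k+1$ arrives, so $u_{k+1}\le u_k-y_k/c$. Thus $\sigma_k=u_k/y_k$ satisfies \eqref{eq:rec}, a contradiction.

The competitive ratio is therefore at least $4^\beta$. With factor $c<4$ it is at least $(4/c)^\beta$, which is unbounded in $\beta$.
\end{proof}

When all packets share one strictly convex decreasing cost, Line~2 is the problem solved in \cite{gm}, whose solution does not depend on the cost function. Algorithm~\ref{alg:link} then has its guarantee for all such costs simultaneously. Little can be gained in this special case.

\begin{proposition}
\label{prop:ident}
On one link with a common deadline and one strictly convex cost shared by all packets, every factor below $(5/4)^5\approx3.05$ is insufficient.
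\end{proposition}
\begin{proof}
See Appendix~\ref{ap:ident}.
\end{proof}

\section{Causal Scheduling on Relay Chains}
\label{sec:chain}

\subsection{Formulation}

Every packet crosses links $1,\dots,H$, in FIFO order on each link. Different links may be active simultaneously. Relay $h$ lies between links $h$ and $h+1$, and packet $i$ has lifetime $T_{h,i}\in(0,\infty]$ there. At the source, only the deadline $b_i$ applies. If transmission $v=(h,i)$ occupies $[S_v,C_v]$, the constraints are
\begin{subequations}
\label{eq:chain}
\begin{align}
&S_{1,i}\ge t_i,\qquad a_i\le C_{H,i}\le b_i,\\
&S_{h+1,i}\ge C_{h,i},\qquad S_{h,i+1}\ge C_{h,i},\label{eq:order}\\
&C_{h,i}\ge C_{h+1,i}-T_{h,i}.\label{eq:life}
\end{align}
\end{subequations}
We write $b_v$ for the deadline of the packet of $v$.

The difficulty comes from \eqref{eq:life}. Before fixing the end of an upstream transmission, the scheduler must know when the packet can move on. This depends on the downstream durations of earlier packets, which it would prefer to choose later. Our algorithm chooses such durations early only when a short lifetime requires it.

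\subsection{Definitions}

\begin{definition}[Event graph]
The vertices are the events $S_v$ and $C_v$. An arc $e\to e'$ of length $\ell$ stands for the constraint $e'\ge e+\ell$. There are \emph{duration arcs} $S_v\to C_v$, \emph{order arcs} of length $0$ for \eqref{eq:order}, and \emph{lifetime arcs} $C_{h+1,i}\to C_{h,i}$ of length $-T_{h,i}$. No arc leads to an earlier packet.
\end{definition}

\begin{definition}[Plan]
A \emph{plan} is a solution of \eqref{eq:chain} for an initial set of packets, with zero durations allowed. Let $E$ be the componentwise least plan.
\end{definition}

The values of $E$ are longest-path values with all durations zero. For packet $i$ they depend only on packets $1,\dots,i$. By feasibility, $t_i\le E(S_{h,i})<b_i$. Also, $E(C_{h,i})$ is non-decreasing in both $h$ and $i$.

\begin{definition}[Reduced graph]
Fix $\lambda\in[0,1)$. The \emph{floor} of an end event is
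\[
f(C_v)=E(C_v)+\lambda\,(b_v-E(C_v)).
\]
The lifetime $T_{h,i}$ is \emph{long} if $T_{h,i}\ge b_i-f(C_{h,i})$, and \emph{short} otherwise. Deleting the arcs of long lifetimes gives the \emph{reduced graph}. We write $v\leadsto u$ if it has a path, possibly empty, from $C_v$ to $C_u$.
\end{definition}

\begin{definition}[Review and planning times]
A \emph{review rule} assigns to each $v=(h,i)$ a time $\pi_v\in[t_i,b_i)$ that depends only on packets $1,\dots,i$. The \emph{planning time} of $v$ is
\[
\theta_v=\min\{\pi_u: v\leadsto u\},
\]
and the floor of its start event is $f(S_v)=\theta_v$.
\end{definition}

\subsection{The Scheduler and Its Analysis}

\begin{algorithm}[t]
\caption{Causal scheduling on a relay chain.}
\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE a factor $c$, a parameter $\lambda$, and a review rule.
\STATE At each time $x$ for which $V_x=\{v:\theta_v=x\}$ is non-empty, do Lines 2--4.
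\STATE Find a plan for the packets that have arrived which minimizes the total cost of the transmissions in $V_x$. Call their durations $p_v$, and give their duration arcs the lengths $p_v/c$.
\STATE For each event $e$ of $V_x$, let $X(e)$ be the maximum of $f(e_0)+\mathrm{length}(\Gamma)$ over all events $e_0$ and all paths $\Gamma$ from $e_0$ to $e$ in the reduced graph.
\STATE Schedule each $v\in V_x$ in $[X(C_v)-p_v/c,\ X(C_v)]$.
\end{algorithmic}
\end{algorithm}

The scheduler is given in Algorithm~\ref{alg:chain}. To analyze it, consider a simple path $\Gamma$ in the reduced graph from an event $e_0$ to an event $C_{H,n}$. Let $D$ be the sum of the $p_v$ over its duration arcs, and let $\Lambda$ be the sum of the lifetimes on its lifetime arcs. Put
\[
b=b_n,\qquad \alpha=b-E(e_0)+\Lambda .
\]
Note that $\Lambda\le\alpha$.

\begin{lemma}
\label{lem:valid}
Algorithm~\ref{alg:chain} is causal, and its cost with factor $c$ is at most $\OPT$. It meets all constraints if every such path satisfies
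\begin{equation}
D\le c\,(b-f(e_0)+\Lambda).
\label{eq:goal}
\end{equation}
\end{lemma}
\begin{proof}
We have $\theta_v\le x$ exactly when $v\leadsto u$ for some $u$ with $\pi_u\le x$. Such a $u$, and the whole path to it, belong to packets that have arrived by time $x$. Hence $V_x$ is known at time $x$. If $v\leadsto u$ then $\theta_v\le\theta_u$, so Line~3 uses only quantities that are already fixed.

The only simple cycles are $C_{h,i}\to S_{h+1,i}\to C_{h+1,i}\to C_{h,i}$. Their lengths are non-positive, because $p_{h+1,i}\le T_{h,i}$. So $X$ is attained on simple paths, satisfies every arc of the reduced graph, and is at least $f$. In particular, transmission $v$ starts no earlier than $\theta_v$, which proves causality.

The sets $V_x$ partition the transmissions, and the offline optimum supplies a candidate plan in Line~2. Therefore $\sum_v w_v(p_v)\le\OPT$.

The floors enforce the arrival and freshness constraints. Condition \eqref{eq:goal} says that $X(C_{H,n})\le b_n$. Finally, a long lifetime is respected because $X(C_{h+1,i})-X(C_{h,i})\le b_i-f(C_{h,i})\le T_{h,i}$.
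\end{proof}

Planning times do not decrease along $\Gamma$. Its duration arcs therefore form consecutive \emph{segments}, one for each planning time that occurs. For segment $k$, let $\theta_k$ be its planning time and $D_k$ its contribution to $D$. Let $v_k$ and $v_k'$ be its first and last transmissions, and let $\Lambda_k$ be the sum of the lifetimes on $\Gamma$ between them. Choose a \emph{witness} $u_k$ with $v'_k\leadsto u_k$ and $\pi_{u_k}=\theta_k$.

\begin{lemma}
\label{lem:seg}
Every event $e$ on $\Gamma$ has $E(e)\ge b-\alpha$, and
\begin{equation}
D_k\le b_{v_k'}-E(S_{v_k})+\Lambda_k\le\alpha .
\label{eq:seg}
\end{equation}
\end{lemma}
\begin{proof}
Along $\Gamma$, the value of $E$ falls only on lifetime arcs, and by at most the lifetime. This gives the first claim. Since $b_{v'_k}\le b$, it also gives the second inequality in \eqref{eq:seg}.

All durations of segment $k$ come from one plan $P$. Summing its constraints along the segment gives $D_k-\Lambda_k\le P(C_{v_k'})-P(S_{v_k})$. Now use $P(C_{v'_k})\le b_{v'_k}$ and $P\ge E$.
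\end{proof}

A segment thus costs at most $\alpha$. The next lemma is the main step. It limits the number of segments that were planned far ahead of time, whatever the number of packets.

\begin{lemma}
\label{lem:early}
Suppose $\lambda>0$ and $\pi_v\ge E(S_v)$ for all $v$. Then at most $2H$ segments have $\theta_k<b-\lambda^{-H}\alpha$. Under a common deadline, at most $H$ do.
\end{lemma}
\begin{proof}
Put $y=b-\lambda^{-H}\alpha$. We count separately the segments with $b_{u_k}\le b$ and those with $b_{u_k}>b$. Only the first kind occurs under a common deadline.

\emph{Case 1: $b_{u_k}\le b$.} Write $\gamma_{h,i}=b-E(C_{h,i})$. If $b_i\le b$ and $T_{h,i}$ is short, then
\[
\gamma_{h,i}\le\gamma_{h+1,i}+T_{h,i}\le\gamma_{h+1,i}+(1-\lambda)\gamma_{h,i},
\]
so $\gamma_{h,i}\le\gamma_{h+1,i}/\lambda$.

Follow a path from $C_{v'_k}$ to $C_{u_k}$, and let $h_0$ be the link of $v'_k$. By Lemma~\ref{lem:seg} and the monotonicity of $E$, all end events of this path on links $h\ge h_0$ have $\gamma\le\alpha$. A link $h<h_0$ is first reached from link $h+1$ through a short lifetime. Later visits to link $h$ have no larger $\gamma$, because the packet index never decreases. By downward induction, $\gamma\le\lambda^{-(h_0-h)}\alpha$ at all visits to link $h$. Hence $E(C_{u_k})\ge y$.

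If $\theta_k<y$, it follows that $E(S_{u_k})<y\le E(C_{u_k})$. By \eqref{eq:order}, at most one transmission on each link has this property. Different segments have different witnesses, so there are at most $H$ such segments.

\emph{Case 2: $b_{u_k}>b$.} Then $u_k$ belongs to a packet after $n$. Let $h_k$ be the least $h$ with $v'_k\leadsto(h,n)$. The end events of packet $n$ that can be reached from $C_{v'_k}$ are exactly those on links $h\ge h_k$, and every path to a later packet passes through one of them. So $h_k$ determines the set of reachable transmissions of packets after $n$. The time $\theta_k$ is the least review time in this set, and so it takes at most $H$ values.
\end{proof}

Suitable review rules control the remaining segments.

\begin{theorem}
\label{th:upper}
On a FIFO chain of $H$ links with ordered deadlines, Algorithm~\ref{alg:chain} with suitable parameters is $(c,1)$-competitive in each of the following cases:
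\begin{enumerate}
\item $c=H+O(H\ln\ln H/\ln H)$ as $H\to\infty$, if all packets have the same deadline;
\item $c=60H+12$, with no further assumption;
\item $c=28$, if all relay lifetimes are infinite;
\item any $c\ge6$ with $(c/3)^{c-5}\ge1/\delta$, if the width is $\delta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

\noindent\textbf{Computational Complexity:} Line~2 runs at most $HM$ times. For convex costs it is a convex program in at most $2HM$ variables. The remaining work consists of reachability and longest-path computations on $O(HM)$ arcs. For non-convex costs, we make no claim about the running time of Line~2.

\subsection{A Matching Lower Bound}

In the construction below, each stage forces the scheduler to use up about $1/c$ of a common delivery window. It does so through a long transmission on a link that is still free.

\begin{theorem}
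\label{th:lower}
Let $K\le H$ be a positive integer with $\delta\le(4K)^{-K}$. Consider FIFO chains of $H$ links with width $\delta$, individual relay lifetimes, and power costs with exponent $\beta$ whose weights depend on the packet and the link. Every causal scheduler has competitive ratio at least $K^\beta/3$, even if all packets share one delivery window. Hence, over all exponents, every factor below $K$ is insufficient.
\end{theorem}
\begin{proof}
Suppose the ratio is $R$, with $c=(3R)^{1/\beta}<K$. Fix a small $\epsilon>0$ and put $y_k=(4K)^{K+1-k}$. All packets have the window $[-1,0]$. In order of arrival they are
\[
Q_0,\ P_1,Q_1,\ P_2,Q_2,\ \dots,\ Q_{K-1},\ P_K .
\]
Packets $P_k$ and $Q_k$ arrive at $-y_k$, and $Q_0$ arrives at $-y_1$. Condition \eqref{eq:width} holds. For $1\le k<K$, packet $Q_k$ has lifetime $\epsilon$ at relays $H-k,\dots,H-1$. All other lifetimes are infinite. Let $I_k$ consist of the packets that arrive by $-y_k$.

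The \emph{designated} transmissions of stage $k$ are $P_k$ on link $H$, with nominal duration $1-2\epsilon$, and $Q_k$ on link $H-k$, with nominal duration $y_k/2$. The following schedule for $I_k$ gives both at least their nominal durations. For $k=K$, omit $Q_k$.
\begin{itemize}
\item In $[-y_k,-y_k+1]$, the packets up to $P_k$ cross links $1,\dots,H-k$, and $Q_k$ crosses the links before $H-k$. No finite lifetime has begun.
\item In $[-1,-1+\epsilon]$, the packets before $P_k$ cross their remaining links, and $P_k$ advances to the start of link $H$.
\item Packet $P_k$ crosses link $H$ in $[-1+\epsilon,-\epsilon]$.
\item Packet $Q_k$ crosses link $H-k$ in $[-y_k+1,-\epsilon]$, and the remaining links in $[-\epsilon,0]$.
\end{itemize}

A designated transmission of stage $k$ with nominal duration $p$ has cost $G_k(p/\tau)^\beta$. Every other transmission has cost $\tau^{-\beta}$. Choose $G_1,G_2,\dots$ in turn, each so large that the schedule above costs at most $3G_k$. On $I_k$, the causal scheduler must then give each designated transmission of stage $k$ at least $1/c$ of its nominal duration.

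For $1\le k<K$, packet $Q_k$ therefore starts on link $H-k$ no later than $-y_k/(2c)<-y_{k+1}$. The end time $m_k$ of this transmission is thus the same on $I_k$ and on $I_{k+1}$. Put $m_0=-1$ and $m_K=0$.

On $I_k$, packet $Q_{k-1}$ is delivered no earlier than $m_{k-1}$. So $P_k$ is delivered no earlier than $m_{k-1}+(1-2\epsilon)/c$. It is also delivered by $m_k+K\epsilon$. For $k<K$ this holds because it precedes $Q_k$, and for $k=K$ because of its deadline. Summing over $k$ gives
\[
1=m_K-m_0\ge K(1-2\epsilon)/c-K^2\epsilon ,
\]
which is false for small $\epsilon$.
\end{proof}

\begin{corollary}
\label{cor:chain}
For $0<\delta\le1/16$ let $L(\delta)=\ln(1/\delta)/\ln\ln(1/\delta)$, and let $L(0)=\infty$. Consider FIFO chains of $H$ links with ordered deadlines, width $\delta$, individual relay lifetimes, and packet- and link-dependent costs. The price of causality is $\Theta(\min\{H,L(\delta)\})$. Under a common deadline, it is $(1+o(1))\min\{H,L(\delta)\}$ as this minimum tends to infinity.
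\end{corollary}
\begin{proof}
As $\delta\to0$, the largest $K$ with $(4K)^K\le1/\delta$ and the least $c$ in Theorem~\ref{th:upper}(4) are both $(1+o(1))L(\delta)$. Combine Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

In particular, for the costs $g_v/\tau$ and unrestricted windows, the optimal competitive ratio without extra bandwidth is $\Theta(H)$.

\section{Causal Scheduling on Arbitrary Networks}
\label{sec:net}

A \emph{network} is a finite set of links with a symmetric conflict relation, in which each link conflicts with itself. Transmissions on conflicting links must not overlap. The scheduler knows the network.

Each packet arrives with a finite list of routes and must follow one of them. A route is a sequence of hops, to be crossed in order. It specifies a cost for each hop and a lifetime, as in \eqref{eq:life}, for each intermediate node. Some hops, including the last, lead to destinations and must end in $[a_i,b_i]$. Packets may be served in any order.

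For $0<\delta\le1$, let $c^*(\delta)$ be the least $c\ge1$ for which
\begin{equation}
cq(1-q)\ge1\quad\text{for some }0<q\le\delta(1-1/c).
\label{eq:cstar}
\end{equation}
For $\delta\ge2/3$, the choice $c=4$, $q=1/2$ is admissible and optimal. For smaller $\delta$, both inequalities are tight at the minimum. Then $x=c-1$ solves $\delta(1-\delta)x^2-(1-\delta)x-1=0$, which gives
\begin{equation}
c^*(\delta)=
\begin{cases}
4,&\delta\ge\frac23,\\[2pt]
1+\dfrac1{2\delta}\bigg(1+\sqrt{\dfrac{1+3\delta}{1-\delta}}\bigg),&\delta<\frac23 .
\end{cases}
\end{equation}

Algorithm~\ref{alg:net} applies one change of time to all the transmissions of a batch. Where the freshness constraints permit, it compresses time by the factor $c$.

\begin{algorithm}[t]
\caption{Causal scheduling on an arbitrary network.}
\label{alg:net}
\begin{algorithmic}[1]
\STATE Round $k$ begins at the first time $x_k$ at which the earlier rounds have ended and a packet is waiting. Its batch consists of all waiting packets.
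\STATE Find a minimum-cost offline schedule for the batch alone. Let $s_k$, $\bar a$ and $\bar b$ be the least $t_i$, the largest $a_i$ and the largest $b_i$ in the batch.
\STATE Move every start or end time $x$ of this schedule to
\[
\phi(x)=\max\Big\{x_k+\frac{x-s_k}{c},\ \min\Big\{x,\ \bar a+\frac{x-\bar a}{c}\Big\}\Big\}.
\]
\STATE The round ends at $F_k=\phi(\bar b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:net}
Consider the class of all networks, routes and costs described above.
\begin{enumerate}
\item For ordered deadlines and width $\delta>0$, the price of causality is $c^*(\delta)$.
\item If every window is $[t_i+A,t_i+B]$, with $0\le A<B$, the price is
\[
\max\Big\{\frac{3+\sqrt5}{2},\ 1+\frac{B}{B-A}\Big\}.
\]
\end{enumerate}
In both cases Algorithm~\ref{alg:net} attains the price on every network, and every smaller factor is insufficient for the class.
\end{theorem}
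\begin{proof}
The lower bounds are proved in Appendix~\ref{ap:net}. We prove sufficiency here.

The map $\phi$ is continuous, with slopes $1/c$ and $1$. It therefore preserves precedence, disjointness and lifetimes, and shortens each transmission by a factor of at most $c$. As before, the optimal costs of the batches sum to at most $\OPT$. Round $k$ stays within $[x_k,F_k]$, and $\phi(a_i)\ge a_i$. It remains to show that $\phi(b_i)\le b_i$, that is,
\begin{equation}
x_k+(b_i-s_k)/c\le b_i\quad\text{for all $i$ in batch }k.
\label{eq:netgoal}
\end{equation}
We use an invariant in each case. Both invariants are trivial for a round with $x_k=s_k$. For any other round, $x_k=F_{k-1}$ and $s_k>x_{k-1}$.

\emph{Part 1.} Take $q$ from \eqref{eq:cstar}. The invariant is $d-x_k\ge q(d-s_k)$ for all $d$ at least the first deadline of batch $k$. It implies \eqref{eq:netgoal}, since $q\ge1/c$. For $d\ge\bar b$, condition \eqref{eq:width} gives $d-\bar a\ge\delta(d-x_k)$. Using $F_k\le\phi(d)$, we obtain
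\begin{align*}
d-F_k&\ge\min\Big\{d-x_k-\frac{d-s_k}{c},\ \Big(1-\frac1c\Big)(d-\bar a)\Big\}\\
&\ge(d-x_k)\min\Big\{1-\frac1{cq},\ \delta\Big(1-\frac1c\Big)\Big\}\\
&\ge q(d-x_k).
\end{align*}
This gives the invariant for the next round.

\emph{Part 2.} The invariant is $x_k-s_k\le B(1-1/c)$. It implies \eqref{eq:netgoal}, since $b_i\ge s_k+B$. From $\bar b\le x_k+B$ and $\bar a=\bar b-(B-A)$ we get
\[
F_k-x_k\le\max\Big\{\frac Bc\Big(2-\frac1c\Big),\ A+\frac{B-A}{c}\Big\}.
\]
The first term is at most $B(1-1/c)$ when $c^2-3c+1\ge0$. The second is at most $B(1-1/c)$ when $c\ge1+B/(B-A)$.
\end{proof}

Algorithm~\ref{alg:net} also preserves FIFO order if Line~2 imposes it. Hence the factor $4$ suffices on every relay chain with $\delta\ge2/3$, and in particular under one-sided constraints.

\noindent\textbf{Computational Complexity:} Algorithm~\ref{alg:net} makes one call to an offline solver per round, and otherwise takes linear time. If the solver is only $R$-approximate, the same proof shows that the scheduler is $(c,R)$-competitive.

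\section{Numerical Values}
\label{sec:num}

Table~\ref{tab:values} evaluates Theorems~\ref{th:link} and~\ref{th:net}. The simulations in \cite{gm} use the windows $[t_i+T,t_i+2T]$, for which $\delta=1/2$. For these windows, three times the bandwidth replaces all knowledge of the future on every network.

\begin{table}[h]
\centering
\caption{Exact price of causality. In the last row, $\delta=1-A/B$.}
\label{tab:values}
\begin{tabular}{lccccc}
\hline
$\delta$ & $1$ & $2/3$ & $1/2$ & $1/4$ & $1/10$\\
\hline
One FIFO link & 4 & 4 & 4 & 4 & 4\\
Networks & 4 & 4 & 4.24 & 6.06 & 12.01\\
Networks, equal windows & 2.62 & 2.62 & 3 & 5 & 11\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

For ordered deadlines and fixed transmission durations, we have quantified the bandwidth that compensates for unknown arrivals under two-sided delay constraints. Without freshness constraints, a factor of $4$ always suffices. As the windows narrow, the worst-case factor stays at $4$ on a FIFO link. It grows as $\ln(1/\delta)/\ln\ln(1/\delta)$ on a FIFO relay chain, until it reaches the order of the number of hops, and it grows as $1/\delta$ over general networks.

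Several questions remain. For identical costs on one link, the price is only known to lie in $[(5/4)^5,4]$. On chains with individual ordered deadlines, the leading constant in front of $H$ lies between $1$ and $60$. Our chain lower bound uses individual costs and lifetimes, and our network lower bounds use specially built networks, so particular systems may need less. We have not treated randomized schedulers or the completion-time problem of \cite{gm}.

\appendices

\section{Proof of Proposition~\ref{prop:ident}}
\label{ap:ident}

Fix $c<\hat c<(5/4)^5$. Define $\hat q_1=1$ and, as long as the terms are positive,
\begin{equation}
\hat q_{j+1}=1-\frac{1}{\hat c\,\mu_j},\qquad
\mu_j=\max_{1\le k\le j}k\,\hat q_j\cdots\hat q_{j-k+1}.
\label{eq:qhat}
\end{equation}
We first show that $\hat q_N\le0$ for some $N$. Suppose not. We have $\hat q_2<0.673$ and $\hat q_3<0.757$, so $\hat q_1\hat q_2\hat q_3<(4/5)^3$. By induction on $j\ge3$, each product of $k$ terms in \eqref{eq:qhat} is at most $(4/5)^k$. Indeed, this bound gives $\mu_j\le4(4/5)^4$ and hence $\hat q_{j+1}<4/5$.

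Let $q=\limsup\hat q_j\le4/5$. Since $k(4/5)^k\to0$, we have $\limsup\mu_j\le\max_kkq^k$, and this maximum is attained at some $k\le4$. Passing to the limit in \eqref{eq:qhat} along a subsequence with $\hat q_{j+1}\to q$ gives
\[
\frac1{\hat c}\le\max_{k\le4}kq^k(1-q)\le\max_{k\le4}\Big(\frac k{k+1}\Big)^{k+1}=\Big(\frac45\Big)^5,
\]
a contradiction.

Now suppose a scheduler is $(c,R)$-competitive. Choose $\epsilon>0$ and $\beta$ with $c(RN)^{1/\beta}\le(1-\epsilon)\hat c$. Use the arrivals from the proof of Theorem~\ref{th:link}, with the common cost $\tau^{-\beta}$. On $I_j$, all packets can be given the duration $p_j=\min_{k\le j}y_{j+1-k}/k$, by sending them back to back so as to end at time $0$. Thus $\OPT(I_j)\le Np_j^{-\beta}$ for $j\le N$, and packet $j$ must last at least $p_j/((1-\epsilon)\hat c)$.

The positive ratios $q_j=y_{j+1}/y_j$ therefore satisfy $q_1\le1$ and
\[
q_{j+1}=\frac{u_{j+1}}{u_j}\le1-\frac{p_j}{\hat c\,y_{j+1}} .
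\]
Here $y_{j+1}/p_j=\max_{k\le j}k\,q_j\cdots q_{j-k+1}$. The recursion \eqref{eq:qhat} is monotone, so $q_N\le\hat q_N\le0$, a contradiction.

\section{Proof of Theorem~\ref{th:upper}}
\label{ap:upper}

We verify \eqref{eq:goal} for each path. By Lemma~\ref{lem:seg} we may assume $\alpha>0$. If $e_0$ is an end event, then
\begin{equation}
b-f(e_0)+\Lambda\ge(1-\lambda)\alpha .
\label{eq:slack}
\end{equation}
If $e_0$ is a start event, the path begins with a duration arc, and $f(e_0)$ is the planning time of the first segment.

\subsection{Part 1: A Common Deadline}

Fix $\lambda\in(0,1)$ and $\eta\in(0,1/2]$. Let $\pi_v$ be the first point of the grid $\{b-\eta^j:j\in\mathbb Z\}$ that is at least $E(S_v)$. Then
\[
b-E(S_v)\le(b-\pi_v)/\eta\le(b-\theta_v)/\eta ,
\]
so \eqref{eq:seg} gives
\begin{equation}
D_k\le(b-\theta_k)/\eta+\Lambda_k .
\label{eq:geo}
\end{equation}
The $\theta_k$ are distinct grid points. If $e_0$ is a start event, summing \eqref{eq:geo} gives $D\le(2/\eta)(b-f(e_0))+\Lambda$.

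Suppose $e_0$ is an end event. By \eqref{eq:geo}, the segments with $b-\theta_k\le\eta\alpha$ contribute at most $2\alpha+\Lambda\le3\alpha$. At most $2+H\ln(1/\lambda)/\ln(1/\eta)$ segments have $\eta\alpha<b-\theta_k\le\lambda^{-H}\alpha$. By Lemma~\ref{lem:early}, there are at most $H$ others. Each segment contributes at most $\alpha$. In view of \eqref{eq:slack}, it suffices to take
\[
c=\max\Big\{\frac2\eta,\ \frac1{1-\lambda}\Big(H+H\frac{\ln(1/\lambda)}{\ln(1/\eta)}+5\Big)\Big\}.
\]
For $H\ge4$, choose $\eta=2/H$ and $\lambda=1/\ln H$.

\subsection{Parts 2 and 3: Ordered Deadlines}

Take $\lambda=1/2$, and shift time so that $t_1>0$. For a positive dyadic rational $x$, let $g(x)$ be the largest number $2^j$, $j\in\mathbb Z$, of which $x$ is an integer multiple. Let
\[
J_v=\big[E(S_v),\ \tfrac12(E(S_v)+b_v)\big],
\]
and let $\pi_v$ be the dyadic point of $J_v$ with the largest $g$. It is unique, since one of any two consecutive multiples of $g$ is a multiple of $2g$.

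Because $\theta_v\le\pi_v\le\max J_v$, inequality \eqref{eq:slack} now holds for start events too. It therefore suffices to show that $D\le c\alpha/2$. The same bound on $\theta_v$ gives $E(S_{v_k})\ge2\theta_k-b_{v_k}$. Since $b_{v_k}\le b_{v'_k}\le b_{u_k}$, Lemma~\ref{lem:seg} yields
\begin{equation}
D_k\le2(b_{u_k}-\theta_k)+\Lambda_k .
\label{eq:wit}
\end{equation}
We will also use the identity
\begin{equation}
b_v-\pi_v=2(\max J_v-\pi_v)+(\pi_v-\min J_v).
\label{eq:ident}
\end{equation}
Write $J_v\preceq J_u$ if neither endpoint of $J_v$ exceeds the corresponding endpoint of $J_u$.

\emph{Claim 1:} $b_v-\pi_v<3g(\pi_v)$.

The points $\pi_v\pm g(\pi_v)$ are multiples of $2g(\pi_v)$, so $J_v$ lies strictly between them. Now apply \eqref{eq:ident}.

\emph{Claim 2:} If $J_v\preceq J_u$, then $\pi_v\le\pi_u$. If moreover $\Delta=\pi_u-\pi_v>0$, then $\max J_v-\pi_v<2\Delta$ and $\pi_u-\min J_u<2\Delta$.

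If $\pi_u<\pi_v$, both points lie in both intervals, contrary to uniqueness. If $\Delta>0$, then $\min\{g(\pi_v),g(\pi_u)\}\le\Delta$. Suppose $g(\pi_v)\le\Delta$. Then $J_v\subset(\pi_v-\Delta,\pi_v+\Delta)$, and $\min J_u\ge\min J_v>\pi_u-2\Delta$. The other case is symmetric.

\emph{Claim 3:} Consider a set of segments whose witnesses have intervals totally ordered by $\preceq$, and whose planning times lie in an interval of length $\ell$. Their total contribution is at most $2\alpha+12\ell+\sum\Lambda_k$.

Sort them by planning time. By Claim~2, this agrees with $\preceq$. The first and the last contribute at most $\alpha$ each. For any other, let $\Delta^-$ and $\Delta^+$ be the gaps to the preceding and following planning times. Claim~2 and \eqref{eq:ident} give $b_{u_k}-\theta_k\le2\Delta^-+4\Delta^+$. Summing \eqref{eq:wit} proves the claim.

For Part~2, we divide the segments into three sets.
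\begin{itemize}
\item \emph{$\theta_k<b-2^H\alpha$.} By Lemma~\ref{lem:early}, there are at most $2H$ such segments.
\item \emph{$b-2^H\alpha\le\theta_k<b-2\alpha$.} Put $z=b-\alpha$ and $g=g(\theta_k)$. By Lemma~\ref{lem:seg}, $b_{u_k}\ge z$, so Claim~1 gives $\alpha<z-\theta_k<3g$. For each $g$, the interval $(z-3g,z)$ contains at most two odd multiples of $g$. At most $H+2$ powers of two lie in $(\alpha/3,2^H\alpha)$. At most one $\theta_k$ in the present range has $g\ge2^H\alpha$. So there are at most $2H+5$ such segments.
\item \emph{$b-2\alpha\le\theta_k<b$.} Group these segments by the link of their witness. The intervals on one link are totally ordered by $\preceq$. By Claim~3, the total contribution is at most $26H\alpha+\Lambda$.
\end{itemize}
Altogether $D\le(30H+6)\alpha$, which proves Part~2.

In Part~3, the reduced graph has no lifetime arcs. So $v\leadsto u$ implies $J_v\preceq J_u$, and Claim~2 gives $\theta_v=\pi_v$. We may take $u_k=v'_k$. These witnesses have totally ordered intervals, and all planning times lie in $[b-\alpha,b]$. Claim~3 gives $D\le14\alpha$.

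\subsection{Part 4: Positive Width}

Take $\lambda=0$ and $\eta=3/c\le1/2$. All transmissions of packet $i$ get the same review time $\pi_i$. If $i>1$ and $t_i\le\pi_{i-1}$, put $\pi_i=\pi_{i-1}$. Otherwise packet $i$ opens a new batch, and $\pi_i=b_i-\eta(b_i-t_i)$. Review times are non-decreasing, so they equal the planning times.

Number the batches met by $\Gamma$ as $1,\dots,K$. Let $D_k$ now denote the contribution of batch $k$, and $\theta_k$ its planning time. Let $s_k$ and $d_k$ be the arrival time and the deadline of its first packet, and put $d_{K+1}=b$. By \eqref{eq:seg}, $D_k\le d_{k+1}-s_k+\Lambda_k$. The intervals $[s_k,\theta_k]$ are disjoint, end before $b$, and have length at least $(d_k-s_k)/2$. Hence, for every $j$,
\begin{equation}
\begin{split}
\sum_{k\ge j}D_k&\le b-s_j+\sum_{j<k\le K}(d_k-s_k)+\Lambda\\
&\le3(b-s_j)+\Lambda .
\end{split}
\label{eq:tail}
\end{equation}
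If $e_0$ is a start event, then $b-f(e_0)=b-\theta_1\ge\eta(b-s_1)$, and \eqref{eq:goal} follows.

Suppose $e_0$ is an end event, so that \eqref{eq:goal} reads $D\le c\alpha$. By \eqref{eq:tail}, the batches with $s_k\ge E(e_0)$ contribute at most $3\alpha$. To count the others, note that all arc lengths defining $E$ are non-positive. So $E(e_0)\le a_m$ for some packet $m$ no later than that of $e_0$. For $k\ge2$ we have $s_k\ge t_m$ and $d_k\ge b_m$, and therefore
\[
b_m-s_{k+1}<b_m-\theta_k\le\eta(b_m-s_k).
\]
If $k\ge2$ and $s_k<E(e_0)$, it follows that
\[
\delta(b_m-t_m)\le b_m-a_m<b_m-s_k\le\eta^{k-2}(b_m-t_m).
\]
Thus at most $2+\ln(1/\delta)/\ln(c/3)\le c-3$ batches have $s_k<E(e_0)$. Each contributes at most $\alpha$, so $D\le c\alpha$.

\section{Lower Bounds in Theorem~\ref{th:net}}
\label{ap:net}

For $\delta\ge2/3$, Part~1 follows from the lower bound in Theorem~\ref{th:link}, whose proof does not use FIFO order. In the other cases, suppose a scheduler is $(c_0,R)$-competitive with $c_0$ below the claimed price. Fix $c$ strictly between $c_0$ and the price.

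\subsection{The Network}

Take packets $1,\dots,N$ with distinct arrival times, to be specified below. Let $L_j=a_j-t_j$ if this is positive, and $L_j=(b_j-t_j)/2$ otherwise. Put $\epsilon_j=(b_j-t_j-L_j)/n$, where $n$ is so large that $\max_j\epsilon_j<\min_jL_j/c$.

There are $N$ \emph{modes}, and packet $j$ has one route in each mode $\mu\ge j$. The route has a first hop of nominal duration $L_j$, followed by $n$ hops of nominal duration $\epsilon_j$. Every intermediate node has lifetime $\epsilon_j$, and every hop leads to a destination. Each hop has its own link. Links of different modes conflict, and distinct links of one mode do not. A hop in mode $\mu$ with nominal duration $p$ has the strictly convex cost $G^\mu+(p/\tau)^\beta$, where
\[
G>2RN(n+1),\qquad (c/c_0)^\beta>G^{N+1}.
\]

The first $m$ packets can all use mode $m$, starting on arrival and using nominal durations. This costs at most $2N(n+1)G^m$. On these packets, the causal scheduler therefore spends less than $G^{m+1}$. By causality, on the full instance it cannot use mode $\mu$ before time $t_\mu$. It must also give every hop at least $1/c$ of its nominal duration.

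The \emph{span} of a packet is the open interval from the start of its first hop to the end of its last. Spans in different modes are disjoint. Otherwise, the first hop of one packet would start inside the span of another packet $j$, or at its beginning. This hop lasts longer than $\epsilon_j$, while packet $j$ never pauses that long, so the two would conflict.

Call a connected component of the union of the spans a \emph{cluster}. A cluster uses a single mode. We obtain three facts:
\begin{itemize}
\item[(A)] every packet of a cluster arrives by the start of the cluster;
\item[(B)] the span of packet $j$ has length at least $(b_j-t_j)/c$;
\item[(C)] the span of packet $j$ ends no earlier than $a_j+n\epsilon_j/c$.
\end{itemize}

\subsection{Part 1}

Let $\delta<2/3$ and $\kappa=\delta(1-1/c)$. Since $c<c^*(\delta)$, Lemma~\ref{lem:rec} applies and supplies $\epsilon$ and $N_0$. With $y_j=(1-\epsilon)^{j-1}$, take
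\[
t_j=-y_j,\qquad a_j=-\delta y_j,\qquad b_j=0 .
\]
By (C), the span of packet $j$ ends no earlier than $-\kappa y_j$.

Let $j_1=1$. Given $j_k$, let $(-u_k,-z_k)$ be its cluster, and put $m_k=\max\{u_k,z_k/\kappa\}$. By (A) and (C), every packet $j$ in this or an earlier cluster has $y_j\ge m_k$. Let $j_{k+1}$ be the first packet with $y_j<m_k$. It lies in a later cluster, and $y_{j_{k+1}}\ge(1-\epsilon)m_k$. By (B), $m_k\ge y_{j_k}/c$. So if $N$ is large enough in terms of $c$, $\epsilon$ and $N_0$, all of $j_1,\dots,j_{N_0}$ exist.

Fact (B) also gives $u_{k+1}\le z_k\le u_k-y_{j_k}/c$. Hence $\sigma_k=u_k/y_{j_k}$ satisfies
\[
(1-\epsilon)\sigma_{k+1}\le\frac{z_k}{m_k}\le\min\Big\{\kappa,\ 1-\frac1{c\sigma_k}\Big\},
\]
contrary to Lemma~\ref{lem:rec}.

\subsection{Part 2}

Now all $L_j$ equal one number $L$, and all $\epsilon_j$ equal $\epsilon=(B-L)/n$. Take $t_j=j\epsilon$, with $t_N>B+\epsilon$. In addition, let the last hops of all routes in one mode conflict with each other. In the offline schedules above, these hops occupy the non-overlapping intervals $[t_j+B-\epsilon,t_j+B]$. So facts (A)--(C) remain valid.

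Consider a cluster $(s,z)$ with $s<t_N$; the cluster of packet~$1$ is one. Put $m=\min\{s,\ z-A-(B-L)/c\}$. By (A) and (C), all packets in this or an earlier cluster arrive by time $m$. The first packet that arrives after $m$ does so by $m+\epsilon$, and it lies in a later cluster. Its deadline and (B) give
\begin{equation}
z+B/c\le m+\epsilon+B .
\label{eq:next}
\end{equation}

If $A>0$, then $L=A$, and \eqref{eq:next} gives $(2B-A)/c\le B-A+\epsilon$. For small $\epsilon$, this is impossible when $c<1+B/(B-A)$.

It remains to exclude $1<c<(3+\sqrt5)/2$, for any $A\ge0$. By \eqref{eq:next}, $z-s\le\ell$, where $\ell=B(1-1/c)+\epsilon$. Suppose the cluster has $r$ packets. Their last hops do not overlap, and none starts before $s+(B-\epsilon)/c$. Hence
\[
r\epsilon\le c(z-s)-(B-\epsilon)\le(z-s)\Big(c-\frac{B-\epsilon}{\ell}\Big).
\]
At most $B/\epsilon+1$ packets lie in clusters that start at or after $t_N$, and all clusters lie in $[0,t_N+B]$. Summing over the clusters with $s<t_N$ gives
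\[
t_N-B-\epsilon\le(t_N+B)\Big(c-\frac{B-\epsilon}{\ell}\Big).
\]
As $\epsilon\to0$, the last factor tends to $c-c/(c-1)$. This is less than $1$, because $c^2-3c+1<0$. The inequality therefore fails for small $\epsilon$ and large $N$, which completes the proof.

\end{document}
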